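# Each Local Gradient Buys One Dimension: Tight Regret for Private Online Federated Learning under Quasi-Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of online federated learning with smooth, quasi-strongly convex losses when one model minimizes the loss of every round. The adversary sees the current model and can predict the local updates. For convex losses, the non-private regret in this setting is bounded. Under quasi-strong convexity, we prove that the minimax regret over $R$ rounds in fixed dimension $d$, with gradients evaluated at $k\le d-2$ points per round, is $R^{1-2/(d-k)}$ up to logarithmic factors. This holds for every condition number above one. Under $(\epsilon,\delta)$-differential privacy, the rate becomes $R(\epsilon R)^{-2/(d-k)}$ for $k\le d-4$. The regret is linear once $d\ge\max\{2k,\log R\}$, and local gradient descent with any correlated server noise has linear regret already in the plane.

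## I. INTRODUCTION

Online federated learning (OFL) trains a model on data that stream to several learners, while a server keeps releasing the current model to clients [3], [4]. Each learner takes $\tau$ local gradient steps per round to save communication. Because every release depends on earlier clients, the releases should be differentially private (DP), even against an adversary who chooses new data after seeing them [5], [6].

Zhang, Zhu and Johansson [1] address this task by adding temporally correlated noise at the server. They allow nonconvex losses with many minimizers, provided that the loss of each round is quasi-strongly convex (QSC) [7]. For a fixed privacy budget, they bound the dynamic regret by $\mathcal O(\tau R^{2/3}+\tau C_R)$. Here $C_R$ sums the squared distances between the projections of the released model onto the current and the overall solution sets. Their sublinear static regret bound requires strong convexity. The term $C_R$ persists in the locally private extension [2]. Similar projection-based quantities govern the bounds of [8] for methods with several gradients per round.

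Such terms are usually read as the price of a moving optimum. When minimizers are not unique, however, they can grow linearly in $R$ although one model is optimal in every round. For smooth convex losses this is only a weakness of the bound, since gradient descent then has bounded regret [9]. We ask whether the same is true under QSC, and how much local computation can help.

Existing lower bounds do not settle this. The one in [8] needs a moving minimizer, and the one in [10] uses losses that are not QSC. The private [11], [12] and federated [13] results with a common minimizer concern convex losses or finitely many experts. Tyurin [14] distinguishes a common minimizer from a common solution set, but studies the running time of asynchronous stochastic methods.

**Contribution.** Suppose that the losses share a minimizer and are evaluated at $k$ points per round.

- We prove that the minimax regret is $\tilde\Theta(\tau R^{1-2/(d-k)})$ for $k\le d-2$. Polylogarithmic regret is possible if and only if $k\ge d-2$.
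- Under DP, the minimax regret is $\tilde\Theta(\tau R(\epsilon R)^{-2/(d-k)})$ for $k\le d-4$. Independent Laplace noise attains this rate.
- The algorithm of [1] has regret $\Omega(\tau R)$ for $d=2$, whatever its step sizes, noise correlation and number of local steps. Hence its static regret guarantee does not extend to QSC, and $C_R$ cannot be dropped from its dynamic guarantee.
- We identify the role of the threat model. One evaluation point hidden from the adversary reduces the regret below every power of $R$. If nonconvex solution sets are allowed, a polynomial lower bound holds even for hidden points and iid data.

Several tools are classical. Hiding a solution among many candidates goes back to [15]. Excluding a cone behind the worst vertex of a simplex comes from derivative-free convex optimization [15], [16]. We use maximum-volume simplices as in [17] and group privacy as in [18]. The new ingredients are a planar QSC function that hides a solution from an entire affine subspace of queries, and a counting lemma showing that this is essentially the best an adversary can do.

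**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathbb B(x,\rho)$ is a closed ball. We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $y=(y',y_d)$ with $y'\in\mathbb R^{d-1}$. Throughout, $0<\mu<L$, $\kappa=L/\mu$, $R\ge2$ and
$$m:=d-k.$$
The letter $c$ denotes positive absolute constants, and $C$ denotes constants depending only on $d$ and $\kappa$. The notation $\tilde\Theta$ treats $d,L,\mu$ and the radius $D$ below as fixed and hides powers of $\log R$.

## II. PROBLEM FORMULATION

**Online federated learning**: In round $r\in\{0,\dots,R-1\}$, the server releases $x^r\in\mathbb R^d$. Each learner $i\in[n]$ meets $\tau$ clients with losses $f_i^{r,t}$. Let
$$f^r=\frac1{n\tau}\sum_{i=1}^n\sum_{t=0}^{\tau-1}f_i^{r,t},$$
with minimum value $(f^r)^\star$ and solution set $\mathcal X_r^\star$. We will assume that these sets intersect. The static and dynamic regrets of [1] then both equal
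$$\operatorname{Regret}=\tau\sum_{r=0}^{R-1}\big(f^r(x^r)-(f^r)^\star\big).$$

A *$k$-point algorithm* proceeds as follows in each round.

1. Using all past answers and any randomness, the server announces $x^r$ and a deterministic local rule.
2. The adversary chooses the losses.
3. The rule selects up to $k$ points $y_1=x^r,y_2,\dots,y_k$, each as a function of the earlier answers. The answer at a point consists of the values and gradients of all the round's client losses there.

In [1], the local rule is gradient descent from $x^r$, so announcing it reveals nothing beyond the released model. It uses at most $n\tau$ points, and at most $\tau$ when all clients of a round have the same loss. All our hard instances have this property.

**Privacy threat model**: The server and learners are trusted. We use adaptive continual release [5], [6], with one round as the protected unit.

**Definition II.1.** Let an adversary see all announcements and, in one round of its choice, submit two versions of that round's losses. Let $\Pr_b$ be the law of the announcements when version $b\in\{0,1\}$ is used. An algorithm is $(\epsilon,\delta)$-DP if
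$$\Pr\nolimits_0[O]\le e^\epsilon\Pr\nolimits_1[O]+\delta$$
for every such adversary and event $O$. This is required for all smooth losses, whether or not they share a minimizer.

This notion implies client-level DP and coincides with it when $n\tau=1$. The noise in [1] is also calibrated to the change of a whole round's averaged gradient.

## III. ALGORITHM

### A. Proposed algorithm

The purpose of Algorithm 1 is to show that our lower bounds are tight. It is not computationally efficient. Let $1\le k\le d$, and rescale so that a common minimizer $x^\star$ lies in $\mathbb B(0,1)$. Set
$$\Lambda=\lceil\log_2R\rceil+1,\qquad s_0=2^{1-\Lambda},\qquad \mathcal S=\{1,\tfrac12,\dots,s_0\},$$
$$\theta=\frac1{1+8\kappa Q},\qquad \omega=\frac{\theta}{40k\sqrt\kappa}.$$
Here $Q=1$, except in the proof of Proposition V.2.

Given a tuple $p=(p_1,\dots,p_k)$ with mean $\bar p$, the learners evaluate gradients at
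$$y_l=(1-\theta)p_l+\theta\bar p,\qquad l\in[k].\tag{1}$$
If the largest gradient of $f^r$ occurs at $y_j$ and points roughly along $v$, then $x^\star$ is separated from the *wedge*
$$E_j(p,v)=\Big\{p_j+\sum_{l\ne j}\alpha_l(p_l-p_j)+tv:\ |\alpha_l|\le\theta/k,\ t\ge0\Big\}.\tag{2}$$
The server collects such evidence against finitely many candidates. It deletes a candidate once the evidence exceeds the noise level.

**Algorithm 1** (stopped after $R$ rounds)

1. Set $K=\mathbb B(0,2)$.
2. **New stage.** From $K$, build cells $A_j$, candidate sets $Z_j$ and directions $\mathcal V$ as in Section III-B.
3. **New epoch.** Set $S_s(z)=\nu_s(z)=0$ for all candidates $z$ and all $s\in\mathcal S$.
4. **New phase.** Choose a tuple $p$ and sets $F_{j,v,s}\subseteq Z_j$ as in Lemma IV.7. In each of the next $T$ rounds:
   - Release $x^r=y_1$ and collect $g_l=\nabla f^r(y_l)$ for $l\in[k]$. Let $j$ maximize $\|g_j\|$.
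   - If $\|g_j\|\ge4Ls_0$, give the round one label $(j,v,s)$. Here $v\in\mathcal V$ is within $\kappa^{-1/2}$ of $g_j/\|g_j\|$, and $s\in\mathcal S$ is the largest scale with $4Ls\le\|g_j\|$.
5. For every $(j,v,s)\in[k]\times\mathcal V\times\mathcal S$, count the rounds of this phase with that label and add independent noise. For each $z\in F_{j,v,s}$, add the noisy count to $S_s(z)$ and add $1$ to $\nu_s(z)$.
6. Delete every candidate with $S_s(z)>\vartheta\sqrt{\nu_s(z)}$ for some $s$.
7. If some $Z_j$ is empty, replace $K$ by $K\setminus A_j$ for one such $j$ and go to Step 2. Otherwise, if some $Z_j$ has lost at least half its points during this epoch, go to Step 3. Otherwise go to Step 4.

The non-private version uses $T=1$, $\vartheta=0$ and no noise. The private version uses Laplace noise of scale $2/\epsilon$ and $\vartheta=T=\lceil C_0\Lambda/\epsilon\rceil$, for a sufficiently large $C_0=C_0(d,\kappa)$. If $K$ ever contains no ball of radius $s_0/3$, the server releases $0$ from then on.

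### B. Cells and directions

Let $a_1,\dots,a_k\in K$ span a simplex of maximum $(k-1)$-dimensional volume $W(K)$, and let $h\le4$ be its smallest height. For $k=1$, take any $a_1\in K$ and put $W(K)=1$ and $h=4$.

Let $H=\operatorname{span}\{a_l-a_1:l\in[k]\}$. Each vector $u$ has a unique decomposition
$$u=\sum_l b_l(u)a_l+u^\perp,\qquad \sum_lb_l(u)=0,\qquad u^\perp\in H^\perp.$$
Define the norm $|u|_*=\max\{\max_l|b_l(u)|,\|u^\perp\|/h\}$. For $k\ge2$, the norm of the functional $b_l$ is the reciprocal of the $l$-th height. Together with $\|a_l\|\le2$, this gives, for every $k$,
$$h|u|_*\le\|u\|\le(2k+4)|u|_*.\tag{3}$$

The cells are $A_j=\{z:|z-a_j|_*<\omega\}$. By (3), they lie in $\mathbb B(0,3)$. Initially, $Z_j\subseteq A_j$ is a Euclidean $(s_0/3)$-net of $A_j$ with at most $CR^d$ points.

To build $\mathcal V$, fix a $1/(2\sqrt\kappa)$-net of the unit sphere of size at most $C$. To each member $u$, add a vector of length $1/(2\sqrt\kappa)$ in the direction of $u^\perp$. If $u^\perp=0$, use any direction in $H^\perp$. Every unit vector is then within $\kappa^{-1/2}$ of $\mathcal V$, and
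$$\|v\|\le2,\qquad\|v^\perp\|\ge\frac1{2\sqrt\kappa}\qquad(v\in\mathcal V).\tag{4}$$

## IV. ANALYSIS

An adversary is *admissible* if its losses satisfy the following assumptions.

**Assumption IV.1.** Each $f_i^{r,t}$ has an $L$-Lipschitz gradient.

**Assumption IV.2.** Each $\mathcal X_r^\star$ is convex, and $f^r$ is $\mu$-QSC. That is, with $P_r$ the projection onto $\mathcal X_r^\star$,
$$\langle\nabla f^r(y),y-P_ry\rangle\ge f^r(y)-(f^r)^\star+\frac\mu2\|y-P_ry\|^2\quad\text{for all }y.$$

**Assumption IV.3.** Some $x^\star\in\mathbb B(0,D)$ belongs to every $\mathcal X_r^\star$.

The first two are the smoothness and QSC conditions of [1] with single-valued projections. Section V treats nonconvex solution sets. The projection regularity condition of [1] holds automatically, since $\bigcap_r\mathcal X_r^\star$ is convex.

We do not assume a gradient bound on all of $\mathbb R^d$. Under Assumption IV.2, it would bound the distance to $\mathcal X_r^\star$ everywhere and force $f^r$ to be constant. On $\mathbb B(0,3D)$ we have $\|\nabla f^r\|\le4LD$.

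All proofs are in the Appendix.

### A. Lower bound

The following function vanishes on a tilted half-plane, yet its values and gradients along a whole line show no sign of the tilt.

**Lemma IV.4.** Let $\gamma=\sqrt{(1-\mu/L)/33}$. There exist $\lambda\in[L/2,L]$ and a nonnegative $\mu$-QSC function $\Psi(w,q)$ on $\mathbb R^2$ with $L$-Lipschitz gradient and zero set $\{q\le\gamma w\}$, such that
$$\Psi(0,q)=\tfrac\lambda2q_+^2,\qquad\nabla\Psi(0,q)=(0,\lambda q_+)\qquad\text{for all }q.$$

We hide $x^\star$ in a hyperplane. The projections of $k$ queries onto this hyperplane span at most $k-1$ of its $d-1$ dimensions. Using $\Psi$, the adversary can charge a loss of order $\rho^2$ while revealing only that $x^\star$ is at least $\rho$ away from this span. About $\rho^{-m}$ rounds are therefore needed to find $x^\star$.

**Theorem IV.5.** Let $1\le k\le d-1$.

(a) For every $k$-point algorithm, some admissible adversary forces
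$$\mathbb E\operatorname{Regret}\ge c\,\frac md\,(L-\mu)D^2\,\tau R^{1-2/m}.$$

(b) If the algorithm is $(\epsilon,\delta)$-DP with $2/R\le\epsilon\le1$ and $\delta\le\epsilon/20$, some admissible adversary forces
$$\mathbb E\operatorname{Regret}\ge c\,\frac md\,(L-\mu)D^2\,\tau R\,(\epsilon R)^{-2/m}.$$

### B. Utility

Three lemmas control Algorithm 1. The first shows that its evidence is valid.

**Lemma IV.6.** Let $g_l=\nabla f^r(y_l)$ at the points (1). Suppose that $g_j\ne0$, that $\|g_l\|\le Q\|g_j\|$ for all $l$, and that $\|v-g_j/\|g_j\|\|\le\kappa^{-1/2}$. Then
$$\operatorname{dist}(x^\star,E_j(p,v))\ge\frac{\|g_j\|}{2L}.$$

The second provides a tuple for which every possible label of scale $s$ counts against roughly an $s^m$ fraction of a candidate set. This matches the fraction revealed in the lower bound.

**Lemma IV.7.** Put $\beta_s=(s/9)^m/(k|\mathcal V|\Lambda)$. For any nonempty finite sets $Z_j\subseteq A_j$, there is $p\in Z_1\times\dots\times Z_k$ with the following property. For every label $(j,v,s)$, some set $F_{j,v,s}\subseteq Z_j$ of size $\lceil\beta_s|Z_j|\rceil$ lies within distance $s$ of $E_j(p,v)$.

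The third bounds how often the cells are rebuilt.

**Lemma IV.8.** Algorithm 1 has at most $C\Lambda$ stages and $C\Lambda^2$ epochs.

### C. Privacy

A round can count against many candidates, but it enters only one histogram.

**Lemma IV.9.** The private version of Algorithm 1 is $(\epsilon,0)$-DP.

### D. Utility-privacy

**Theorem IV.10.** Let $1\le k\le d$. Against every admissible adversary, the following hold.

(a) The non-private version of Algorithm 1 satisfies
$$\operatorname{Regret}\le CLD^2\,\tau R^{1-2/\max\{m,2\}}\log^4R.$$

(b) For $0<\epsilon\le1$, the private version satisfies
$$\mathbb E\operatorname{Regret}\le CLD^2\,\tau R\,(\epsilon R)^{-2/\max\{m,4\}}\log^4R.$$

These constants depend on $d$. In high dimension, a simpler method matches the lower bound.

**Proposition IV.11.** Online gradient descent on $f^r$, started at $0$ with step size $1/L$ and projected onto $\mathbb B(0,D)$, satisfies
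$$\operatorname{Regret}\le\tau LD^2+12(L-\mu)D^2\tau R$$
against every admissible adversary.

We draw three consequences.

- Theorems IV.5 and IV.10 match up to logarithms for $m\ge2$ without privacy, and for $m\ge4$ with privacy. One more evaluation point has the same effect on the exponent as removing one dimension.
- For $m\ge4$, privacy multiplies the regret by $\epsilon^{-2/m}$. No correlation of the noise can improve on independent noise by more than logarithmic factors in this setting.
- If $d\ge\max\{2k,\log R\}$, Theorem IV.5(a) gives $\Omega((L-\mu)D^2\tau R)$. Gradient descent is then optimal up to an absolute constant and the additive term $\tau LD^2$.

**Remark IV.12.** The bounds in [1], [2] and [8] also cover losses without a common minimizer, which ours do not. Within Assumptions IV.1–IV.3, their variation terms can be of order $R$. To our knowledge, neither a sublinear upper bound nor a lower bound growing with $R$ has been given for this class. The role of local computation also differs. In [8], gradients beyond a number determined by the condition number improve the bound only by a constant factor. Here, each additional point improves the exponent until $k=d-2$, however close $\kappa$ is to one.

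## V. EXAMPLES

*1) Impact of the update rule:* The algorithm of [1] runs $\tau$ local gradient steps from $x^r$ and updates
$$x^{r+1}=x^r-\tilde\eta\big(g^r+(b^{r+1}-b^r)\boldsymbol\xi\big).\tag{5}$$
Here $g^r$ averages the local gradients, $\boldsymbol\xi$ is Gaussian, and the fixed vectors $b^r$ determine the noise correlation. On our instances, all its local iterates lie on one line, so the additional points are wasted.

**Proposition V.1.** Let $d\ge2$. For every $n$, $\tau$, initial point, choice of step sizes and noise covariance, some admissible adversary forces (5) to have
$$\mathbb E\operatorname{Regret}\ge\frac{(L-\mu)D^2\tau R}{264}.$$

*2) Impact of hidden evaluation points:* Theorem IV.5 uses the adversary's ability to predict the local rule. This hypothesis cannot be removed.

**Proposition V.2.** For every $\alpha>0$, there is a non-private algorithm that evaluates $\nabla f^r$ at one secretly randomized point per round and satisfies
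$$\mathbb E\operatorname{Regret}\le C_\alpha LD^2\tau R^\alpha$$
against every admissible adversary. The constant $C_\alpha$ depends only on $\alpha$, $d$ and $\kappa$.

*3) Impact of nonconvex solution sets:* The discussion in [1] also contemplates nonconvex solution sets. In that case, hiding the points does not remove the obstruction.

**Proposition V.3.** Let $d\ge2$. In Assumption IV.2, drop convexity and require the inequality for every nearest point. Consider any randomized algorithm that evaluates losses and gradients at $k$ possibly hidden points per round, including $x^r$. There are two losses with a unique common minimizer in $\mathbb B(0,D)$ such that drawing $f^r$ iid uniformly from them gives
$$\mathbb E\operatorname{Regret}\ge c(1-\mu/L)^2LD^2\,\tau R\,(kR)^{-2/(d-1)}.$$

## VI. CONCLUSIONS

Quasi-strong convexity permits polynomial regret in OFL even when one model is optimal in every round. We have determined the exponent as a function of the dimension and the number of predictable local evaluations, together with the cost of privacy. We have not determined the private rate for $d-k\le3$, where our upper bound is of order $\tau\sqrt{R/\epsilon}$ up to logarithms. The exact logarithmic factors and the dependence on dimension for hidden evaluation points also remain open.

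## APPENDIX

Fix a round, and write $g=\nabla f^r(y)$ and $\Delta=\Delta(y)=\|y-P_ry\|$. Smoothness gives
$$\frac{\|g\|^2}{2L}\le f^r(y)-(f^r)^\star\le\frac L2\Delta^2.$$
Combining this with QSC yields
$$\langle g,y-P_ry\rangle\ge\frac{\|g\|^2}{2L}+\frac\mu2\Delta^2\ge\frac{\|g\|\Delta}{\sqrt\kappa},\tag{6}$$
$$\frac\mu2\Delta\le\|g\|\le L\Delta,\qquad f^r(y)-(f^r)^\star\le\|g\|\Delta-\frac\mu2\Delta^2\le\frac{\|g\|^2}{2\mu}.\tag{7}$$

### A. Planar construction: proof of Lemma IV.4

Let $b=2\gamma/(1+\gamma^2)$. Define $\psi$ by $\psi(\gamma)=1$ and $\psi'(\sigma)=(b-|\sigma-\gamma|)_+$. Then
$$|\psi-1|\le2\gamma^2,\qquad|\psi'|\le2\gamma,\qquad|\psi''|\le1\ \text{ a.e.},$$
and both derivatives vanish for $|\sigma|>3\gamma$.

Put $\Phi(z,t)=\frac12t^2\psi(z/t)$ for $t>0$, and $\Phi=0$ otherwise. Since $\psi>0$, the zero set of $\Phi$ is $\{t\le0\}$. For $t>0$ and $\sigma=z/t$,
$$\nabla\Phi=t\big(\tfrac12\psi'(\sigma),\ \psi(\sigma)-\tfrac12\sigma\psi'(\sigma)\big).\tag{8}$$
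This is $\mathcal O(t)$, so $\Phi$ is continuously differentiable on $\mathbb R^2$.

*Smoothness.* For $t>0$ and off three rays,
$$|\Phi_{zz}|=\tfrac12|\psi''|\le\tfrac12,\qquad|\Phi_{zt}|=\tfrac12|\psi'-\sigma\psi''|\le\tfrac52\gamma,$$
$$|\Phi_{tt}|=|\psi-\sigma\psi'+\tfrac12\sigma^2\psi''|\le1+\tfrac{25}2\gamma^2.$$
Since $5\gamma|a_1a_2|\le\frac12a_1^2+\frac{25}2\gamma^2a_2^2$, the Hessian has norm at most $1+25\gamma^2$. Hence $\nabla\Phi$ is Lipschitz with this constant.

*QSC.* For $t>0$, the projection of $(z,t)$ onto the zero set is $(z,0)$, and
$$t\Phi_t-\Phi=\tfrac12t^2(\psi-\sigma\psi')\ge\tfrac12(1-8\gamma^2)t^2.$$

*Rotation.* On the ray $z=\gamma t$ with $t>0$, (8) gives
$$\Phi=\frac{z^2+t^2}{2(1+\gamma^2)},\qquad\nabla\Phi=\frac{(z,t)}{1+\gamma^2}.$$
Define
$$\Psi(w,q)=\frac L{1+25\gamma^2}\,\Phi\Big(\frac{w+\gamma q}{\sqrt{1+\gamma^2}},\frac{q-\gamma w}{\sqrt{1+\gamma^2}}\Big).$$
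The change of variables is a rotation taking $\{w=0,\ q>0\}$ to that ray. The claimed identities therefore hold with
$$\lambda=\frac{L}{(1+25\gamma^2)(1+\gamma^2)}\ge\frac L2.$$
The gradient of $\Psi$ is $L$-Lipschitz. Its QSC constant is at least $L(1-8\gamma^2)/(1+25\gamma^2)\ge L(1-33\gamma^2)=\mu$. ∎

### B. Lower bounds: proofs of Theorem IV.5 and Proposition V.1

*The adversary.* Fix $\rho>0$ and $x^\star=(u,0)$ with $\|u\|\le D$. All clients of a round receive the same loss. In round $r$, choose $\sigma_r\in\{\pm1\}$ with $\sigma_rx_d^r\ge0$. Define
$$q(y)=\sigma_ry_d+\gamma\rho,\qquad \hat f^r(y)=\tfrac\lambda2q(y)_+^2.$$
We call $\hat f^r$ the *decoy*. It does not depend on $u$.

Simulate the announced rule on the decoy. Let $M^r\subseteq\mathbb R^{d-1}$ be the affine hull of the resulting points $y_l'$. Call the round a *hit* if $\operatorname{dist}(u,M^r)<\rho$. On a hit, the adversary uses $f^r=0$.

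Otherwise, let $e$ be the unit vector pointing to $u$ from its projection onto $M^r$. The adversary uses
$$f^r(y)=\Psi(w(y),q(y)),\qquad w(y)=\langle e,y'-y_1'\rangle.$$
The gradients of $w$ and $q$ are orthonormal. Hence $f^r$ satisfies Assumptions IV.1 and IV.2, with solution set $\{q\le\gamma w\}$. This set contains $x^\star$, because $q(x^\star)=\gamma\rho$ and $w(x^\star)\ge\rho$. The adversary is therefore admissible.

Every simulated point has $w(y_l)=0$. By Lemma IV.4 and induction on $l$, the rule selects the same points and receives the same answers on $f^r$ as on the decoy. In particular, in every round that is not a hit,
$$f^r(x^r)-(f^r)^\star\ge\frac\lambda2\gamma^2\rho^2\ge\frac{(L-\mu)\rho^2}{132}.\tag{9}$$

*Hits are rare.* Draw $u$ uniformly from the ball of radius $D$ in $\mathbb R^{d-1}$. Enlarge any fixed affine subspace $M$ of dimension at most $k-1$ to dimension $k-1$. The part of the ball within $\rho$ of $M$ lies in the product of a $(k-1)$-ball of radius $D$ and an $m$-ball of radius $\rho$. Thus
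$$\Pr[\operatorname{dist}(u,M)<\rho]\le\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac{k+1}2)\Gamma(\frac m2+1)}\Big(\frac\rho D\Big)^m\le\Big(\frac{5d\rho^2}{mD^2}\Big)^{m/2}.\tag{10}$$
The last step uses $\Gamma(\frac{d+1}2)/\Gamma(\frac{k+1}2)\le(\frac{d+1}2)^{m/2}$, $\Gamma(\frac m2+1)\ge(\frac m{2\mathrm e})^{m/2}$ and $\mathrm e(d+1)\le5d$.

Let $J=0$ for part (a) and $J=\lfloor1/\epsilon\rfloor$ for part (b). Set
$$\rho^2=\frac{mD^2}{5d}\Big(\frac{J+1}{2R}\Big)^{2/m}.$$
Let $O_u$ be the event that there are at most $J$ hits. For fixed $u$, it is determined by the announcements.

For $0\le l\le J$, consider the auxiliary adversary that uses the zero loss on the first $l$ hits and the decoy in all other rounds. Let $\pi_l$ be the probability of $O_u$ against it, averaged over $u$.

For $l=0$, the announcements are independent of $u$. By (10), the expected number of hits is at most $(J+1)/2$. Markov's inequality gives $\pi_0\ge1/2$.

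For fixed $u$, the adversaries $l$ and $l+1$ are the two sides of the game in Definition II.1, with the challenge at hit number $l+1$. In part (b), it follows that $\pi_{l+1}\ge \mathrm e^{-\epsilon}\pi_l-\delta$. In both parts, therefore,
$$\pi_J\ge\frac1{2\mathrm e}-\frac1{20}>\frac18.$$

The true adversary and auxiliary adversary $J$ give identical answers until hit number $J+1$ is announced. So $O_u$ also has probability $\pi_J$ against the true adversary. On this event, (9) holds in at least $R-J\ge R/2$ rounds. Regret is always nonnegative, so
$$\mathbb E\operatorname{Regret}\ge\frac{\tau R}{16}\cdot\frac{(L-\mu)\rho^2}{132}.$$
Some fixed $u$ attains this average. Substituting $\rho$, and using $J+1\ge1/\epsilon$ in part (b), proves Theorem IV.5. ∎

*Proof of Proposition V.1.* Use the same adversary with $\rho=D$ and $u$ uniform on $\{\pm De_1\}$. Decoy gradients are multiples of $e_d$. Hence all simulated local iterates share their first $d-1$ coordinates, and $M^r=\{(x^r)'\}$.

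Every gradient actually observed is also a multiple of $e_d$. By (5), $(x^r)'$ depends only on the initial point and the noise, so it is independent of $u$. The open balls of radius $D$ around $\pm De_1$ are disjoint. Each round is therefore a hit with probability at most $1/2$, and (9) gives the claim. ∎

### C. Wedges: proof of Lemma IV.6

Write $\Delta_l=\Delta(y_l)$. By (7), $\Delta_j>0$ and $\Delta_l\le2\kappa Q\Delta_j$. Define
$$a=\frac{y_j-P_ry_j}{\Delta_j},\qquad \ell(z)=\langle a,z-P_ry_j\rangle.$$
By convexity, $\ell\le0$ on $\mathcal X_r^\star$. Since $\ell$ is $1$-Lipschitz, $\ell(y_l)\le\Delta_l$, with equality for $l=j$. By (6), $\langle a,g_j/\|g_j\|\rangle\ge\kappa^{-1/2}$, and so $\langle a,v\rangle\ge0$.

By (1), each point $z$ of the wedge (2) can be written as
$$z=y_j+\sum_{l\ne j}\lambda_l(y_j-y_l)+tv,\qquad\lambda_l=\frac{\theta/k-\alpha_l}{1-\theta}\in\Big[0,\frac1{4\kappa Qk}\Big].$$
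Consequently, $\ell(z)\ge\Delta_j-\sum_{l\ne j}\lambda_l\Delta_l\ge\Delta_j/2$. Since $\ell(x^\star)\le0$, we obtain $\|z-x^\star\|\ge\Delta_j/2\ge\|g_j\|/(2L)$. ∎

### D. Choice of the tuple: proof of Lemma IV.7

Draw the points $p_l\in Z_l$ independently and uniformly. Fix a label $(j,v,s)$ and condition on $(p_l)_{l\ne j}$. Let
$$U=\{u\in H^\perp:\langle u,v\rangle=0\}.$$
Since $\dim H^\perp=m+1$ and $v^\perp\ne0$, we have $\dim U=m$.

*Coordinates on the cell.* Consider the linear map
$$(\alpha,\tilde u,\tilde t)\ \mapsto\ y=\sum_{l\ne j}\alpha_l(p_l-a_j)+\tilde u+\tilde tv$$
from $\mathbb R^{k-1}\times U\times\mathbb R$ to $\mathbb R^d$. Give the domain the norm $\max\{\|\alpha\|_\infty,\|\tilde u\|/h,|\tilde t|/h\}$ and the range the norm $|\cdot|_*$.

Suppose first that $p_l=a_l$ for all $l\ne j$. Then $y^\perp=\tilde u+\tilde tv^\perp$ is an orthogonal sum, and $\alpha_l=b_l(y)-\tilde tb_l(v)$. By (3) and (4),
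$$\|\tilde u\|\le h|y|_*,\qquad|\tilde t|\le2\sqrt\kappa\,h|y|_*,\qquad|\alpha_l|\le5\sqrt\kappa\,|y|_*.$$
So the map has an inverse of norm at most $5\sqrt\kappa$. Replacing each $a_l$ by $p_l\in A_l$ changes the map by at most $k\omega\le1/(10\sqrt\kappa)$ in operator norm. The actual map therefore has an inverse of norm at most $10\sqrt\kappa$.

Apply this inverse to $z-a_j$, where $z\in A_j$. It gives $|\alpha_l(z)|\le\theta/(4k)$ and $\|\tilde u\|\le\theta$. Set
$$\chi(z)=1-\sum_{l\ne j}\alpha_l(z)\in[\tfrac12,\tfrac32],\qquad u(z)=\frac{\tilde u}{\chi(z)},\qquad t(z)=\frac{\tilde t}{\chi(z)}.$$
Then $\|u(z)\|\le1$ and
$$z=\sum_{l\ne j}\alpha_l(z)p_l+\chi(z)\big(a_j+u(z)+t(z)v\big).\tag{11}$$
These coordinates do not depend on $p_j$.

*Points near the wedge.* Let $\varrho=\chi(z)/\chi(p_j)\le3$ and $\alpha_l'=\alpha_l(z)-\varrho\alpha_l(p_j)$. Then $|\alpha_l'|\le\theta/k$ and $\varrho+\sum_{l\ne j}\alpha_l'=1$. Subtracting $\varrho$ times (11) for $p_j$ from (11) for $z$ gives
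$$z=p_j+\sum_{l\ne j}\alpha_l'(p_l-p_j)+\chi(z)\big(t(z)-t(p_j)\big)v+\chi(z)\big(u(z)-u(p_j)\big).$$
Thus $z$ is within $s$ of $E_j(p,v)$ whenever $t(z)\ge t(p_j)$ and $\|u(z)-u(p_j)\|\le s/2$.

*Counting.* Partition the unit ball of $U$ into at most $(9/s)^m$ sets of diameter at most $s/2$. Through $u(\cdot)$, this partitions $Z_j$ into classes. Call $z_0\in Z_j$ *bad* if fewer than $\beta_s|Z_j|$ members $z$ of its class satisfy $t(z)\ge t(z_0)$.

Each class has fewer than $\beta_s|Z_j|$ bad points, as one sees by applying the definition to its bad point with the smallest $t$. Therefore
$$\Pr[p_j\text{ is bad}]<(9/s)^m\beta_s=\frac1{k|\mathcal V|\Lambda}.$$
There are $k|\mathcal V|\Lambda$ labels, so some tuple is bad for none of them. This tuple has the required property. ∎

### E. Number of stages: proof of Lemma IV.8

Let $K_0$ be the region at some stage, and let $B_0=\operatorname{conv}(K_0-K_0)$. This is the unit ball of a norm. Consider this stage or any later one with $W(K)\ge W(K_0)/2$.

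Suppose $k\ge2$, and let $h_l$ be the $l$-th height of the current simplex. Replacing $a_l$ by any $z\in K_0$ at most doubles the volume. So $z$ is within $2h_l$ of the affine hull of the other vertices.

It follows that $z$ is within $2h$ of $a_1+H$, and that its projection there has barycentric coordinates of absolute value at most $2$. Hence $|u|_*\le4$ for all $u\in B_0$. For $k=1$, this bound is immediate.

The cell removed in such a stage therefore contains $a_j+(\omega/5)B_0$. The centers of the removed cells lie in $K_0$ and are pairwise more than $\omega/5$ apart in the norm of $B_0$. By comparing volumes, there are at most $(1+10/\omega)^d$ of them.

Thus $W(K)$ halves after at most $C$ completed stages. While the stages continue, $K$ contains a ball of radius $s_0/3$, so $s_0^{k-1}/C\le W(K)\le4^{k-1}$. This leaves at most $C\Lambda$ stages.

Each completed epoch at least halves one of $k$ sets of initial size at most $CR^d$. A stage therefore has at most $C\Lambda$ epochs. ∎

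### F. Privacy: proof of Lemma IV.9

We may fix the adversary's randomness. The earlier noisy histograms determine all announcements of a phase, and hence the adversary's submissions during it.

Given those histograms, the exact histogram is the same on both sides of the privacy game, except in the phase containing the challenge. There it differs by at most $2$ in $\ell_1$ norm. The joint densities of all noisy histograms therefore differ by a factor of at most $\mathrm e^\epsilon$. The announcements are functions of these histograms. ∎

### G. Regret: proof of Theorem IV.10

Replacing $f(x)$ by $f(Dx)/D^2$, we may assume $D=1$. All evaluation points lie in $\mathbb B(0,3)$. So $\|g_l\|\le4L$, and each round has excess loss at most $8L$.

Say that a round labelled $(j,v,s)$ casts one *vote of scale $s$* against each point of $F_{j,v,s}$. Within an epoch, $S_s(z)$ is the number of these votes plus a sum of $\nu_s(z)$ noise variables.

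*Noise.* The sets $F_{j,v,s}$ are chosen before the phase's noise is drawn. The successive noise terms of a given score are therefore iid Laplace variables $\xi_1,\xi_2,\dots$. They satisfy $\mathbb E\exp(a\xi_1)\le\exp(8a^2/\epsilon^2)$ for $|a|\le\epsilon/4$. Taking $a=\pm\epsilon/(4\sqrt\nu)$ gives
$$\Pr\big[|\xi_1+\dots+\xi_\nu|>T\sqrt\nu\big]\le4\exp(-\epsilon T/4).$$
Take a union bound over at most $R$ epochs, $CR^d$ candidates, $\Lambda$ scales and $R|\mathcal V|$ values of $\nu$. For large $C_0$, all noise sums lie within $\pm T\sqrt\nu$ with probability at least $1-1/R$. Failure contributes at most $8L\tau$ to the expected regret, so we assume this event from now on.

*The minimizer survives.* By Lemma IV.6, a point receiving a vote of scale $s$ is at distance at least $2s-s\ge s_0$ from $x^\star$. Candidates within $2s_0/3$ of $x^\star$ thus receive no votes and are never deleted.

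Every cell meeting $\mathbb B(x^\star,s_0/3)$ has such a candidate. Hence $K$ always contains this ball, and the algorithm never falls back to releasing $0$.

*Rounds of a given scale.* Fix an epoch, an index $j$ and a scale $s$. Let $M=|Z_j|$ at the start of the epoch, and put $\phi=\lceil\beta_sM\rceil$. In every phase of the epoch,
$$\phi/2\le|F_{j,v,s}|\le\phi.$$
Let $N$ be the number of its rounds labelled $(j,\cdot,s)$. They cast at least $N\phi/2$ votes.

Without privacy, one vote deletes a candidate. Thus $N\phi/2\le M$, and $N\le2/\beta_s$.

With privacy, we may assume $T\le R$, since otherwise the trivial bound $8L\tau R$ suffices. A candidate that survives a phase has at most $2T\sqrt{\nu_s(z)}$ votes of scale $s$. Its last phase in the epoch adds at most $T$ more. Its total is therefore at most $3T\sqrt{\nu_s(z)}$, where $\nu_s(z)$ now includes that last phase, even if the horizon cuts it short.

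There are at most $2R/T$ phases, so $\sum_z\nu_s(z)\le2R|\mathcal V|\phi/T$, with the sum over the $M$ initial candidates. By Cauchy–Schwarz,
$$\frac{N\phi}2\le3T\sqrt{\frac{2MR|\mathcal V|\phi}T},\qquad\text{so}\qquad N\le C\sqrt{\frac{TR}{\beta_s}}.$$

Let $N_s$ count all rounds of scale $s$. Summing over $j$ and the epochs, Lemma IV.8 gives
$$N_s\le C\Lambda^3s^{-m}\ \text{ (non-private)},\qquad N_s\le C\Lambda^3\sqrt{R/\epsilon}\;s^{-m/2}\ \text{ (private)}.\tag{12}$$

*Summation.* By (7), a round of scale $s$ has excess loss at most $32\kappa Ls^2$. Unlabelled rounds contribute at most $8\kappa LRs_0^2\le8\kappa L$ in total.

If $N_s\le Gs^{-q}$ for all $s\in\mathcal S$ and some $q\ge2$, then Hölder's inequality gives
$$\sum_sN_ss^2\le R^{1-2/q}\Big(\sum_sN_ss^q\Big)^{2/q}\le R^{1-2/q}(\Lambda G)^{2/q}.$$
Apply this to (12), with $q=\max\{m,2\}$ for part (a) and $q=\max\{m,4\}/2$ for part (b). ∎

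### H. Gradient descent: proof of Proposition IV.11

Let $\zeta^2=1-\mu/L$ and $\Delta_r=\|x^r-P_rx^r\|\le2D$. Expanding the square and using (6) gives
$$\|x^r-\nabla f^r(x^r)/L-P_rx^r\|\le\zeta\Delta_r.$$
Also, $\|P_rx^r-x^\star\|^2\le\|x^r-x^\star\|^2-\Delta_r^2\le4D^2$. Therefore
$$\|x^{r+1}-x^\star\|^2-\|x^r-x^\star\|^2\le-\Delta_r^2+4D\zeta\Delta_r+\zeta^2\Delta_r^2\le-\tfrac12\Delta_r^2+12\zeta^2D^2.$$
Summing gives $\sum_r\Delta_r^2\le2D^2+24\zeta^2D^2R$. Each excess loss is at most $L\Delta_r^2/2$. ∎

### I. Hidden points: proof of Proposition V.2

Take $D=1$. Use the geometry of Algorithm 1 with $k=d$ and a constant $Q\ge2$ chosen below. Lemmas IV.7 and IV.8 remain valid, with constants that may depend on $Q$. The size of $\mathcal V$ does not depend on $Q$.

In each round, release $y_1$ and evaluate only $g_j$, for a secret uniform $j\in[d]$. A gradient with $\|g\|\ge4Ls_0$ has *level* $\lfloor\log_Q(4L/\|g\|)\rfloor$. Smaller gradients have no level. The level of a round is the smallest level among its $d$ gradients, observed or not.

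Put $b=11d^2|\mathcal V|$ and $t_i=b^{i+1}\Lambda$. Record an observed gradient of level $i$ as $(j,v,i)$, with $v$ chosen as in Step 4. End the phase as soon as some $(j,v,i)$ has been recorded $t_i$ times in it. Then delete $F_{j,v,s_0}$ and continue with Step 7.

Fix a starting round and a level $i$. Let $X$ count the subsequent rounds of level at most $i$, and let $Y$ count the observations of level at most $i$. Each such round yields such an observation with conditional probability at least $1/d$. Thus $\exp(X/(2d)-Y)$ is a supermartingale.

By Ville's inequality and a union bound, with probability at least $1-1/R$ we have $X\le2d(Y+3\Lambda)$ for all intervals and levels. Within one phase, $Y\le2d|\mathcal V|t_i$. On this event, each phase therefore contains fewer than $t_{i+1}$ rounds of level at most $i$.

Suppose a phase ends with $(j,v,i)$. Fewer than $t_i$ of its rounds have level below $i$. So one of the $t_i$ rounds recorded as $(j,v,i)$ has level exactly $i$. In that round, $\|g_l\|\le Q\|g_j\|$ for all $l$. By Lemma IV.6, every deleted point is at least $s_0$ from $x^\star$, so the minimizer survives as in Appendix G.

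Since $m=0$, each completed phase deletes at least a $1/(d|\mathcal V|\Lambda)$ fraction of some $Z_j$. There are thus $\mathcal O(\Lambda^3)$ phases. Levels are at most $\log_Q(2R)$, so each phase has at most $b^2\Lambda(2R)^{\log b/\log Q}$ rounds with a level.

Each such round has excess loss at most $8L$. The remaining rounds and the failure event contribute $\mathcal O(L)$ in total. Choosing $Q\ge b^{2/\alpha}$ completes the proof. ∎

### J. Nonconvex solution sets: proof of Proposition V.3

In this proof, let $\gamma=(1-\mu/L)/33$, $L'=L/(1+21\gamma)\ge L/2$ and $\rho=D(2kR)^{-1/(d-1)}$. Draw $x^\star=(u,0)$ with $u$ uniform in the ball of radius $D$.

The function $\varphi(y)=(1-\|y\|^2)_+^2$ satisfies $\|\nabla\varphi\|\le2$ and, almost everywhere, $\|\nabla^2\varphi\|\le8$. Define
$$q_\pm(y)=\pm y_d+\gamma\rho\Big(1-\varphi\Big(\frac{y-x^\star}\rho\Big)\Big),\qquad f_\pm=\frac{L'}2(q_\pm)_+^2.$$
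Both losses vanish at $x^\star$. It is their only common zero, because $q_++q_->0$ elsewhere.

Fix a sign and write $q=q_\pm$ and $f=f_\pm$. We have $\|\nabla q\mp e_d\|\le2\gamma$. The Hessian of $q$ has norm at most $8\gamma/\rho$ and is supported in $\mathbb B(x^\star,\rho)$, where $|q|\le2\rho$. Hence $\nabla f$ is Lipschitz with constant at most
$$L'\big((1+2\gamma)^2+16\gamma\big)\le L.$$

Let $q(y)>0$, and let $\bar y$ be any nearest zero of $f$, at distance $\Delta$. Then $q(\bar y)=0$. Moving from $y$ along $\mp e_d$ shows that $q(y)\ge(1-2\gamma)\Delta$. Any two gradients of $q$ differ by at most $4\gamma$, so $\langle\nabla q(y),y-\bar y\rangle\ge q(y)-4\gamma\Delta$. Therefore
$$\langle\nabla f(y),y-\bar y\rangle-f(y)\ge\frac{L'}2(1-2\gamma)(1-10\gamma)\Delta^2\ge\frac\mu2\Delta^2.$$

Outside $\mathbb B(x^\star,\rho)$, the losses equal the decoys $\frac{L'}2(\pm y_d+\gamma\rho)_+^2$. Run the algorithm on the decoys with iid uniform signs. This run is independent of $u$, and its expected loss in each round is at least $L'\gamma^2\rho^2/4$.

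Conditional on this run, the probability that one of its at most $kR$ points lies in $\mathbb B(x^\star,\rho)$ is at most $kR(\rho/D)^{d-1}=1/2$. Otherwise the true run, with the same signs and randomness, is identical. Hence
$$\mathbb E\operatorname{Regret}\ge\frac{\tau RL'\gamma^2\rho^2}8,$$
and some fixed $u$ attains this bound. ∎
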